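# One Hard Distribution for All Computation Dynamics: Nonconvex Time Complexities When the Data Cannot Foresee the Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

The known lower bound for heterogeneous nonconvex optimization under arbitrary worker speeds builds the local functions from the future speeds. It does not cover the usual situation, in which the data are fixed first and the outages happen later. We remove this foresight. We construct one distribution of smooth problems on which every randomized algorithm must complete $\Omega(L\Delta/\varepsilon)$ successive batches of the kind collected by Malenia SGD (Rennala SGD in the homogeneous setup). In dimension polynomial in the number of queries, this holds simultaneously for all schedules and communication patterns. Both methods therefore use an optimal number of rounds, up to a constant, under every random dynamics independent of the data and the noise.

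The heterogeneous instance uses local functions that cancel each other. If every partial sum of the local functions is smooth, the answer changes. We construct such functions that locate a straggler by themselves, losing a factor $O(\log n)$ in rounds and $O(\log^2 n)$ in batch size for $n$ workers. The first loss is necessary: with exact gradients and independent outages in a wide parameter range, reusing stale gradients is optimal and beats Malenia SGD by a factor $\Theta(\log n)$.

## 1 Introduction

Large models are trained by many workers that slow down, disconnect and return. When the workers hold different data, an algorithm must either wait for the stragglers or continue without their data. Lower bounds on time complexity are meant to tell us when waiting cannot be avoided.

### 1.1 Problem setup

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$ and look for an *$\varepsilon$-stationary point*, that is, a point with $\|\nabla f(x)\|^2\le\varepsilon$.

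**Assumption 1.1.** The $f_i$ are differentiable, $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 1.2.** Worker $i$ computes $g_i(x;\xi)$ on i.i.d. samples $\xi$, where $\mathbb E g_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $x$.

An *instance* is a collection $(f_i,g_i)$ satisfying both assumptions. In the **homogeneous setup**, all workers have the same function and oracle. The **heterogeneous setup** has no such restriction. Section 6 adds one more assumption.

**Assumption 1.3 (No cancellation).** For every $I\subseteq[n]$, the function $\frac1n\sum_{i\in I}f_i$ is $L$-smooth.

This holds, for example, if the $f_i$ are convex and $f$ is $L$-smooth, or if their smoothness constants average to at most $L$.

### 1.2 Related work

**One worker.** The optimal number of stochastic gradients is $\Theta(L\Delta/\varepsilon+\sigma^2L\Delta/\varepsilon^2)$ (Carmon et al., 2020; Arjevani et al., 2023). Randomized lower bounds for finite sums, such as that of Wu et al. (2026), must also hide information among components. They count queries rather than time.

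**Time complexities with fixed speeds.** Woodworth et al. (2018) described parallel algorithms by dependency graphs fixed in advance. Tyurin and Richtárik (2023) introduced Rennala SGD and Malenia SGD and proved their optimality among zero-respecting algorithms. With communication delays, their homogeneous lower bound loses a factor $\log n$ (Tyurin and Richtárik, 2024). Tyurin (2026) gives lower bounds for randomized algorithms on convex problems under similarity assumptions.

**Time complexities with arbitrary speeds.** Our starting point is Tyurin (2025), who introduced the universal computation model and proved matching bounds in it for zero-respecting algorithms. Later work treats heavy-tailed noise (Wu and Luo, 2026) and random computation times with homogeneous data (Begunov and Tyurin, 2026).

The heterogeneous instances of Tyurin (2025) hand each piece of a hard function to a worker that *will be* slow when that piece is needed. Their oracles depend on time, and in the version without logarithms the functions also depend on the oracle noise. Random speeds are handled by conditioning, so each realization of the outages gets its own data. *Is waiting for stragglers still necessary when the data are chosen before the outages?*

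## 2 Contributions

♠ We prove a lower bound that involves no model of time (Theorem 5.1). For each setup and query budget, one distribution of instances is hard for all randomized algorithms and all executions at once. Its oracles do not depend on time, and its functions do not depend on the noise.

♣ It follows that Rennala SGD and Malenia SGD are optimal, up to a constant factor in rounds, for every random dynamics independent of the instance and the noise. The lower bound also holds for dynamics correlated with the noise, if the algorithm sees only the order of events. It removes the $\log n$ gap of Tyurin and Richtárik (2024) as well.

♦ Under Assumption 1.3, we construct an objective that finds the stragglers without knowing the dynamics (Theorem 6.1). It loses $O(\log n)$ in rounds and $O(\log^2n)$ in batch size.

♥ The loss in rounds cannot be avoided. For exact gradients and the independent outages of Example 6.3, we determine the optimal complexity with and without Assumption 1.3. The two answers differ by a factor $\Theta(\log n)$.

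## 3 Random Computation Dynamics

In the universal computation model, worker $i$ has a power $v_i(t)\ge0$ and performs work $V_i(t)=\int_0^tv_i$. One gradient takes one unit of work. Computations can be interrupted, and results are shared immediately. We allow the powers to be random, with any joint law.

**Definition 3.1.** For $S\ge0$, a vector of counts $(B_1,\dots,B_n)\in\mathbb N_0^n$ is an *$S$-batch* if

$$\sum_iB_i\ge\max\{S,1\}\ \ \text{(homogeneous)},\qquad \Big(\frac1n\sum_i\frac1{B_i}\Big)^{-1}\ge\max\Big\{\frac Sn,1\Big\}\ \ \text{(heterogeneous)},$$

where $1/0=\infty$. A set of queries is an $S$-batch if its counts per worker form one.

Following Tyurin (2025), we measure time by the clock $t_0=0$,

$$t_k=\min\big\{t\ge t_{k-1}:\ \big(\lfloor V_i(t)-V_i(t_{k-1})\rfloor\big)_{i}\text{ is an }S\text{-batch}\big\},\tag{1}$$

with $\min\emptyset=\infty$. We call $[t_{k-1},t_k]$ a *round*. As in that work, constant factors refer to the number of rounds.

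**Example 3.2 (Random outages).** Time is divided into unit periods. In period $t$, a random set $D_t$ of workers is down and has power $0$. Given $D_1,\dots,D_{t-1}$, each worker is down with probability at most $e^{-s_t}$, where the numbers $s_t>0$ are deterministic and $\sum_t s_t=\infty$. We write $\Sigma(t)=s_1+\dots+s_t$.

## 4 Preliminaries

We record a run by who asked each query and which answers were available to it. An *execution* of length $N$ assigns to every query $q\in[N]$ a worker $i_q$ and a *past* $\mathcal P_q\subseteq[q-1]$. We require that $q'\in\mathcal P_q$ implies $\mathcal P_{q'}\subseteq\mathcal P_q$. There are at most $n^N2^{N^2}$ executions.

> **Protocol 1.** Input: an instance, an execution $E$, an algorithm $\mathsf A$, a seed $\omega$.
>
> For $q=1,\dots,N$:
> 1. Set $x^q=\mathsf A\big(E,q,(g^{q'})_{q'\in\mathcal P_q},\omega\big)$.
> 2. Set $g^q=g_{i_q}(x^q;\xi^q)$, where $\xi^q$ is the next sample of worker $i_q$.

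An algorithm is any measurable map $\mathsf A$. The seed, the instance and the samples are independent. An output point counts as a query. An interrupted computation is a query that lies in no past, and it can be omitted when the powers are independent of the samples.

**Definition 4.1.** The *level* $\mathrm{lev}(q)$ is the largest $k\ge1$ for which $\{q'\in\mathcal P_q:\mathrm{lev}(q')\ge k-1\}$ is an $S$-batch. It is $0$ if there is no such $k$.

**Lemma 4.2.**

1. If $q'\in\mathcal P_q$, then $\mathrm{lev}(q')\le\mathrm{lev}(q)$.
2. The set $\mathcal Q_q=\{q'\in\mathcal P_q:\mathrm{lev}(q')=\mathrm{lev}(q)\}$ is not an $S$-batch.
3. In the universal computation model, a query of level at least $k$ starts no earlier than $t_k$.

*Proof.* Supersets of batches are batches, which gives the first claim. The second follows from the maximality of the level. For the third, use induction on $k$. If the query starts at time $t$, then an $S$-batch was computed entirely within $[t_{k-1},t]$. Worker $i$ contributed at most $\lfloor V_i(t)-V_i(t_{k-1})\rfloor$ queries to it, so $t\ge t_k$. ∎

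## 5 Homogeneous and Heterogeneous Setups

**Theorem (informal).** *On one fixed distribution of problems, every way of finding a stationary point contains $\Omega(L\Delta/\varepsilon)$ successive batches.*

**Theorem 5.1.** There are universal constants $c\in(0,1)$ and $C$ with the following property. Fix a setup, $N\in\mathbb N$ and $\delta\in(0,\frac12]$. Let

$$K=\lfloor cL\Delta/\varepsilon\rfloor\ge1,\qquad S=c\sigma^2/\varepsilon .$$

There is a distribution of instances, depending only on $n,L,\Delta,\sigma,\varepsilon,N,\delta$, such that for every algorithm, with probability at least $1-\delta$,

$$\|\nabla f(x^q)\|^2\ge4\varepsilon\quad\text{for all executions of length $N$ and all $q$ with }\mathrm{lev}(q)<K.\tag{2}$$

The dimension is at most $CK(N^2+N\log n+\log(K/\delta))$, and every $f_i$ is $CnL$-smooth.

The quantifier over executions is inside the probability. The execution may therefore be selected after the instance and the samples are drawn.

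**Corollary 5.2.** Draw the instance from Theorem 5.1, and assume one of the following.

- (a) The powers are independent of the instance and the samples. The algorithm may know them in advance.
- (b) The powers depend arbitrarily on the instance and the samples, and the algorithm observes them only through the execution.

With probability at least $1-\delta$, none of the first $N$ points that are produced before time $t_K$ is $\varepsilon$-stationary.

*Proof.* In case (a), include the powers in $\omega$. In both cases, apply (2) to the realized execution and use Lemma 4.2. ∎

Tyurin (2025) asks what happens when the dynamics are correlated with the stochastic gradients. Case (b) shows that such correlation cannot help. Some restriction on what the algorithm observes is needed, because an exact timestamp could encode the solution.

### 5.1 Optimal methods

Rennala SGD and Malenia SGD collect an $S$-batch at the current point and then take a gradient step. Rennala SGD averages all the samples, and Malenia SGD averages the workers' own averages.

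In case (a), conditionally on the powers, the estimate is unbiased and has variance at most $\varepsilon/c$. With stepsize $\gamma=c/(2L)$, the standard analysis of SGD (Ghadimi and Lan, 2013) gives

$$\frac1{K'}\sum_{k<K'}\mathbb E\|\nabla f(x^k)\|^2\le\frac{2\Delta}{\gamma K'}+\frac{L\gamma\varepsilon}{c}\le\varepsilon\qquad\text{for }K'=\Big\lceil\frac{4L\Delta}{c\varepsilon}\Big\rceil.$$

Iteration $k$ ends by time $t_k$ (Tyurin, 2025). Thus, for every law of the powers, the optimal time with data fixed in advance is $t_{\Theta(L\Delta/\varepsilon)}$.

**Example 5.3 (Communication delays).** Consider the homogeneous setup. Let worker $i$ need $h_i$ seconds per gradient, and let information need $\tau_{i\to j}$ seconds to travel from $i$ to $j$, with $\tau$ obeying the triangle inequality. For each $j$, let $\pi$ sort the numbers $\max\{\tau_{i\to j},h_i\}$ increasingly, and put

$$t^*_j=\min_{k\in[n]}\max\Big\{\tau_{\pi_k\to j},\ h_{\pi_k},\ \frac{\sigma^2}{\varepsilon}\Big(\sum_{i\le k}\frac1{h_{\pi_i}}\Big)^{-1}\Big\}.$$

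Under the conditions of Theor 5.1, every randomized algorithm needs $\Omega\big(\frac{L\Delta}{\varepsilon}\min_jt_j^*\big)$ seconds. Tyurin and Richtárik (2024) proved this for zero-respecting algorithms with an additional factor $1/(1+\log n)$. For symmetric delays, their Fragile SGD is therefore optimal up to a constant.

## 6 Heterogeneous Setup without Cancellation

The instances of Tyurin (2025) divide the links of a chain among the workers, so they satisfy Assumption 1.3 with a constant multiple of $L$. The heterogeneous instance of Theorem 5.1 does not. Without cancellation, only a few workers can carry a large part of the curvature at any point, and the objective has to find out which workers to use.

**Theorem (informal).** *An objective without cancellation can find the stragglers in $O(\log n)$ steps, whatever the algorithm does.*

**Theorem 6.1.** There is a universal constant $c>0$ such that, for $n\ge2$ and

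$$K=\Big\lfloor\frac{cL\Delta}{\varepsilon\log n}\Big\rfloor\ge1,\qquad S=\frac{c\sigma^2}{\varepsilon\log^2n},$$

there is a distribution of heterogeneous instances satisfying Assumption 1.3 on which, for every algorithm, (2) holds with probability at least $1-\delta$. The distribution depends only on $n,L,\Delta,\sigma,\varepsilon,N,\delta$. Its dimension is polynomial in $n$, $N$, $L\Delta/\varepsilon$, $\sigma^2/\varepsilon$ and $\log(1/\delta)$.

Corollary 5.2 carries over with these $K$ and $S$.

### 6.1 Optimal method

The following method substitutes stored gradients for missing ones. This update is that of IAG (Blatt et al., 2007) and MIFA (Gu et al., 2021). Our contribution is the guarantee: a period allows about $s_t$ steps of size $\Theta(1/L)$, even though a missing function may be only $nL$-smooth.

> **Method 1** (for Example 3.2, $\sigma=0$).
> 1. Stay at $x=0$ until the end of the first period by which every worker has reported $\hat g_i=\nabla f_i(0)$.
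> 2. In each later period $t$, put $m_t=\lceil s_t\rceil$ and $\gamma_t=s_t/(40Lm_t)$. Workers outside $D_t$ set $\hat g_i=\nabla f_i(x)$. Then repeat $m_t$ times:
>    - set $x\leftarrow x-\frac{\gamma_t}{n}\sum_i\hat g_i$;
>    - workers outside $D_t$ set $\hat g_i=\nabla f_i(x)$.
> 3. Stop once the $s_t$ of the periods in Line 2 sum to at least $100L\Delta/\varepsilon$.
> 4. Pick one of these periods with probability proportional to $s_t$. Return the starting point $\bar x$ of a uniformly chosen step in it.

**Theorem 6.2.** Fix an instance with $\sigma=0$ that satisfies Assumption 1.3. Consider Example 3.2, with arbitrary correlations among workers. Suppose that workers outside $D_t$ have power at least $\lceil s_t\rceil+1$ in period $t$. Then Method 1 returns $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$. Line 1 ends by period $t$ with probability at least $1-ne^{-\Sigma(t)}$.

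**Example 6.3 (Independent outages).** Let $n\ge2$, $\sigma=0$, and $L\Delta/\varepsilon\ge C\log n$ for a large universal $C$. Each worker is down in period $t$ with probability exactly $e^{-s_t}\in[n^{-1/2},1)$, independently across workers and periods. Otherwise it has power $v\in[2+\log n,\,2n]$.

Let $T^*$ be the least number of periods in which some algorithm outputs an $\varepsilon$-stationary point with probability at least $\frac12$ on every fixed instance. Then

$$\Sigma(T^*)=\begin{cases}\Theta\big(L\Delta/\varepsilon\big)&\text{with Assumption 1.3, attained by Method 1},\\ \Theta\big(L\Delta\log n/\varepsilon\big)&\text{without it, attained by Malenia SGD}.\end{cases}$$

Malenia SGD needs the larger amount even under Assumption 1.3.

For instance, let each worker be down with probability $\frac12$ in every period, with $n\ge4$. Under Assumption 1.3, the optimal time is $\Theta(L\Delta/\varepsilon)$, whereas Malenia SGD takes $\Theta(L\Delta\log n/\varepsilon)$. In particular, the factor $\log n$ in the number of rounds in Theorem 6.1 is necessary.

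## 7 Conclusion

If only the average function is smooth, fixing the data before the outages gives no advantage. If cancellation is excluded and gradients are exact, it saves at most a factor $O(\log n)$ in rounds, and independent outages attain this factor.

Three limitations remain. For dynamics correlated with the noise and for general communication patterns, we prove only lower bounds. We do not know whether the factor $\log^2n$ in the batch size is needed. Finally, our heterogeneous lower bounds do not cover the smaller class in which every $f_i$ is $O(L)$-smooth.

## A Proof Techniques

### A.1 Proof techniques for Theorem 5.1

We use a gated chain and a soft projection, as in Carmon et al. (2020). We put the noise on the newest link, as in Arjevani et al. (2023). Each link has a Gaussian key, which we share among the workers through masks that sum to zero, as in secure aggregation (Bonawitz et al., 2017).

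The harmonic mean in Definition 3.1 then appears by itself, as the precision with which the key can be estimated. No allocation has to be fitted to the dynamics. The failure probability is exponentially small in the dimension of a key, which permits a union bound over executions.

### A.2 Proof techniques for Theorem 6.1

Objectives that record information in the iterates appear in Amir et al. (2021). Fingerprinting codes (Steinke and Ullman, 2015) identify which data an algorithm has used. Our difficulty is that an arbitrary algorithm controls the iterate and can erase a small record.

We therefore attach a small *mark* for every worker to the direction of progress. Only that worker's gradient separates its mark from this direction. Marks that remain are copied to the next link with twice the weight, and the chain stops when their total weight is too large. The mark of a silent worker cannot be erased, so it stops the chain after $O(\log n)$ links.

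## B Proof of Theorem 6.2

The claim about Line 1 is a union bound over workers.

**Step 1: A norm for stale gradients.** For a tuple of vectors $\mathbf a=(a_1,\dots,a_n)$ with Gram matrix $G$, semidefinite duality lets us define

$$\mathcal N(\mathbf a)^2=\max\{\langle X,G\rangle:X\succeq0,\ X_{ii}\le1\}=\min\Big\{\sum_i\lambda_i:\mathrm{diag}(\lambda)\succeq G\Big\}.$$

The first formula shows that $\mathcal N$ is a norm and that $\|\sum_ia_i\|\le\mathcal N(\mathbf a)$.

Let $\mathbf a_D$ be $\mathbf a$ with the entries outside $D$ set to zero. Restricting an optimal $\lambda$ to $D$ shows that $\mathcal N(\mathbf a_D)\le\mathcal N(\mathbf a)$. For a fixed $\mathbf a$, it also gives

$$\mathbb E\,\mathcal N(\mathbf a_D)^2\le e^{-s}\mathcal N(\mathbf a)^2\quad\text{if }\ \mathbb P(i\in D)\le e^{-s}\text{ for all }i.\tag{3}$$

The positive semidefinite Grothendieck inequality (see Nesterov, 1998) states that $\mathcal N(\mathbf a)^2\le\frac\pi2\max_\pm\|\sum_i\pm a_i\|^2$. Put $\mathbf g(x)=(\nabla f_i(x)/n)_i$. A signed sum is a difference of two partial sums, so Assumption 1.3 yields

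$$\mathcal N(\mathbf g(x)-\mathbf g(y))\le3L\|x-y\|.\tag{4}$$

**Step 2: One period.** Condition on the earlier periods and drop the index $t$. Write $|\cdot|$ for the conditional root mean square norm. Let $x^0,\dots,x^m$ be the iterates, and let $\mathbf a=\mathbf g(x^0)-(\hat g_i/n)_i$ be the staleness before the period. Put

$$\mathbf b^j=(\mathbf a+\mathbf g(x^j)-\mathbf g(x^0))_D.$$

Then $x^{j+1}=x^j-\gamma(\nabla f(x^j)-\sum_ib^j_i)$, and the staleness after the period is $\mathbf b^m$.

The iterates depend on $D$, so (3) does not apply to them directly. Let $\tilde x^j$ be the iterates of exact gradient descent from $x^0$ with stepsize $\gamma$. These do not depend on $D$. Define

$$\Lambda=\gamma\sum_{j<m}\|\nabla f(\tilde x^j)\|,\qquad Z=e^{-s/2}(\mathcal N(\mathbf a)+3L\Lambda).$$

By (3) and (4),

$$|\mathcal N(\mathbf b^j)|\le Z+3L|x^j-\tilde x^j|,\qquad |x^{j+1}-\tilde x^{j+1}|\le(1+4\gamma L)|x^j-\tilde x^j|+\gamma Z.$$

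Hence $4L|x^j-\tilde x^j|\le Z((1+4\gamma L)^j-1)$. Put $W=Ze^{s/10}$. Since $4\gamma Lm=s/10$, for all $j\le m$,

$$|\mathcal N(\mathbf b^j)|\le W,\qquad L|x^j-\tilde x^j|\le W/4.$$

Let $\Gamma^2=\frac1m\sum_{j<m}|\nabla f(x^j)|^2$. Then $L\Lambda\le\frac s{40}(\Gamma+W/4)$. Substituting this into $e^{2s/5}W=\mathcal N(\mathbf a)+3L\Lambda$ gives $(1+\frac s4)W\le\mathcal N(\mathbf a)+\frac{3s}{40}\Gamma$. By the Cauchy–Schwarz inequality,

$$\Big(1+\frac s4\Big)W^2\le\mathcal N(\mathbf a)^2+\frac{9s}{400}\Gamma^2.\tag{5}$$

**Step 3: Descent.** Since $\gamma L\le1$, smoothness gives

$$f(x^{j+1})\le f(x^j)-\frac\gamma2\|\nabla f(x^j)\|^2+\frac\gamma2\mathcal N(\mathbf b^j)^2.$$

Summing over $j$, we get $\mathbb Ef(x^m)\le f(x^0)-\frac s{80L}(\Gamma^2-W^2)$. Together with (5), this implies

$$\mathbb E\Big[f(x^m)+\frac{\mathcal N(\mathbf b^m)^2}{20L}\Big]\le f(x^0)+\frac{\mathcal N(\mathbf a)^2}{20L}-\frac{s\Gamma^2}{100L}.$$

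Condition on the history at the end of Line 1. At that moment $\mathbf a=0$, and the set of remaining periods is determined. Summing over these periods gives $\sum_ts_t\mathbb E\Gamma_t^2\le100L\Delta$, which proves the theorem. ∎

## C Proof of Theorem 5.1

Both lower bounds use blocks $x=(x_1,\dots,x_T)$ with $x_k\in\mathbb R^m$. Put

$$\alpha_k=(1+\|x_k\|^2)^{-1/2},\qquad p_k=\alpha_kx_k,\qquad J_k=\alpha_k(I-p_kp_k^\top),\qquad h(x)=\frac1{10}\sum_k\frac1{\alpha_k}.$$

Then $\|p_k\|^2+\alpha_k^2=1$ and $\nabla_kh=p_k/10$. The map $x_k\mapsto p_k$ has Jacobian $J_k$, whose eigenvalues lie in $[\alpha_k^3,\alpha_k]$. Its second derivative is bounded by a universal constant.

Fix a smooth nondecreasing function $\Psi$ with $\Psi=0$ on $(-\infty,\frac14]$, $\Psi=1$ on $[\frac12,\infty)$, and $\Psi'\le8$.

**Lemma C.1.** In any block, if $0.9\le\|u\|^2\le1.1$, $\beta\ge1$ and $y=\langle u,p\rangle\le\frac12$, then $\langle p/10-\beta Ju,\ p-u\rangle\ge\frac1{20}$.

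*Proof.* The inner product equals $\frac1{10}(\|p\|^2-y)+\beta\alpha(\|u\|^2-y^2-\alpha^2y)$.

If $y\ge0$, this is at least $\frac1{10}\|p\|^2-\frac1{20}+0.15\alpha\ge\frac1{20}$.

If $y<0$, it is at least $\frac1{10}\|p\|^2+0.9\alpha^3$. One of $\|p\|^2$ and $\alpha^2$ is at least $\frac12$, so the bound follows. ∎

We use two further facts.

*Smoothness.* A sum over $k$ of $C$-smooth terms, with term $k$ depending only on blocks $k-1$ and $k$, is $2C$-smooth. To see this, separate the even and odd terms.

*Rescaling.* Suppose that $F=\frac1n\sum_iF_i$ is $\ell_0$-smooth and $F(0)-\inf F\le\Delta_0T$. Suppose also that $\|\nabla F\|\ge g_0$ at the relevant points, where $\ell_0,\Delta_0,g_0$ are universal. Set

$$f_i(x)=\frac{L\lambda^2}{\ell_0}F_i(x/\lambda),\qquad\lambda=\frac{2\ell_0\sqrt\varepsilon}{Lg_0}.$$

Then $f$ is $L$-smooth, and gradients are multiplied by $2\sqrt\varepsilon/g_0$. The initial gap is $O(T\varepsilon/L)$, and variances are multiplied by $O(\varepsilon)$. For a small enough $c$, it therefore suffices to construct $F_i$ with $T=O(cL\Delta/\varepsilon)$ and oracle variance $O(c\sigma^2/\varepsilon)$.

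**Step 1: Functions.** Let $T=K$ and $\varsigma^2=400S$. Put $\kappa=0$ in the homogeneous setup and $\kappa=400n^2$ in the heterogeneous setup. Draw independent vectors $u_k\sim N(0,I/m)$ and $z_{k,i}\sim N(0,\kappa I/m)$, and define

$$w_{k,i}=u_k+z_{k,i}-\frac1n\sum_jz_{k,j}.$$

With $y_0=1$ and $y_k=\langle u_k,p_k\rangle$, set

$$F_i(x)=h(x)-\sum_{k=1}^T\Psi(y_{k-1})\big(2+\langle w_{k,i},p_k\rangle\big).\tag{6}$$

The average is $F=h-\sum_k\Psi(y_{k-1})(2+y_k)$.

Let $\mathcal G$ be the event that $0.9\le\|u_k\|^2\le1.1$ and $\|w_{k,i}\|\le50n$ for all $k,i$. It fails with probability at most $(n+2)Te^{-c_0m}$, where $c_0>0$ is universal. Our distribution is the conditional law given $\mathcal G$.

On $\mathcal G$, the function $F$ is $O(1)$-smooth, each $F_i$ is $O(n)$-smooth, and $F(0)-\inf F\le4T$.

Suppose that $y_T<\frac12$, and take the first $k$ with $y_k<\frac12$. Then $\nabla_kF=p_k/10-\beta J_ku_k$, where $\beta=1+\Psi'(y_k)(2+y_{k+1})\ge1$ for $k<T$ and $\beta=1$ for $k=T$. By Lemma C.1,

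$$y_T<\tfrac12\quad\Longrightarrow\quad\|\nabla F(x)\|\ge\tfrac1{50}.\tag{7}$$

**Step 2: Oracles.** A sample consists of independent vectors $\xi_1,\dots,\xi_T\sim N(0,\varsigma^2I/m)$. At a point $x$, put $j=1+\max\{k\ge0:y_k>\frac14\}$. The oracle evaluates the gradient of (6) with $w_{j,i}$ replaced by $w_{j,i}+\xi_j$. If $j>T$, it makes no replacement.

The gradient is affine in $w_{j,i}$, so the oracle is unbiased. Its error is $-\Psi(y_{j-1})J_j\xi_j$ in block $j$. For $j>1$, there is also an error $-\Psi'(y_{j-1})\langle\xi_j,p_j\rangle J_{j-1}u_{j-1}$ in block $j-1$. On $\mathcal G$, the variance is at most $2\varsigma^2$ for $m\ge71$.

**Step 3: A truncated run.** We work without conditioning on $\mathcal G$. Fix an execution and consider its queries of level less than $T$. By Lemma 4.2, their pasts contain only such queries.

In the *truncated run*, a query of level $l$ is answered using only the terms $k\le l+1$ of (6), with $j$ computed from $y_0,\dots,y_l$. Suppose that in this run

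$$y_k(x^q)\le\tfrac14\qquad\text{for all $q$ and all }k>\mathrm{lev}(q).\tag{8}$$

Then, by induction on $q$, the true run coincides with the truncated run. Moreover, (7) applies to each of these queries.

Fix $q$ of level $l$. Term $l+1$ contributes to a truncated answer only if $y_l>\frac14$, and in that case its share is perturbed by noise. Thus $x^q$ is a function of the following data:

- the seed;
- the keys, masks and samples belonging to blocks $k\le l$;
- the observations $w_{l+1,i_{q'}}+\xi^{q'}_{l+1}$ for $q'\in\mathcal Q_q$.

For $k>l+1$, the key $u_k$ is independent of these data. Hence $\mathbb P(y_k(x^q)>\frac14)\le e^{-m/32}$.

**Step 4: The next key is almost unknown.** Let $\hat u$ be the conditional mean of $u_{l+1}$ given these data. It is a linear combination of the observations, and $\hat u\sim N(0,\theta I/m)$ for some $\theta\in[0,1]$. The residual $u_{l+1}-\hat u\sim N(0,(1-\theta)I/m)$ is independent of the data. We claim that $\theta\le\frac1{100}$.

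Assume $\theta>0$. In each coordinate, $\mathrm{Cov}(\hat u,u_{l+1})=\mathrm{Var}(\hat u)$, so the coefficients of the combination sum to $\theta$. Let $B_i$ be the counts of $\mathcal Q_q$, and let $\theta\lambda_i$ be the total coefficient of worker $i$. Then $\sum_i\lambda_i=1$, and $\lambda_i=0$ whenever $B_i=0$. Computing the variance of $\hat u$ gives

$$\theta\ge\theta^2(1+U),\qquad U=\kappa\sum_i\Big(\lambda_i-\frac1n\Big)^2+\varsigma^2\sum_{i:B_i>0}\frac{\lambda_i^2}{B_i}.$$

Recall that $\mathcal Q_q$ is not an $S$-batch. There are three cases.

- In the homogeneous setup, $1\le\sum_iB_i<S$, so $U\ge\varsigma^2/\sum_iB_i\ge400$.
- In the heterogeneous setup with some $B_i=0$, we have $U\ge\kappa/n^2=400$.
- Otherwise, $S>0$ and $\sum_i1/B_i>n^2/S$. For each $i$, one of $|\lambda_i|$ and $|\lambda_i-1/n|$ is at least $1/(2n)$. Hence
$$U\ge\sum_i\min\Big\{100,\frac{\varsigma^2}{4n^2B_i}\Big\}\ge100.$$

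This proves the claim. By Gaussian concentration, $\|\hat u\|\le\frac18$ and $\langle u_{l+1}-\hat u,p_{l+1}\rangle\le\frac18$, except with probability $2e^{-c_0m}$.

**Step 5: Union bound.** For one execution, (8) fails with probability at most $2NTe^{-c_0m}$. Take $m$ to be a sufficiently large constant multiple of $N^2+N\log n+\log(T/\delta)$. Then (8) holds for all executions except with probability $\delta/2$, and $\mathbb P(\mathcal G)\ge\frac12$. Conditioning on $\mathcal G$ and rescaling completes the proof. ∎

## D Proof of Theorem 6.1

We keep $\alpha_k,p_k,J_k,h,\Psi$ from Appendix C. A small universal constant $\eta$ and a large universal constant $A$ will be fixed in Step 3.

**Step 1: Functions.** Let $H=O(\log n)$ be the least integer with $2^{H-1}\eta^2/n\ge0.04$. Divide $T=(K+1)H$ blocks into *epochs* $0,\dots,K$, each of length $H$. The $e$-th block $k$ of an epoch has weight $\mu_k=2^{e-1}\eta^2/n$.

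Put $\theta=4HS/n^2$ and $b=\max\{1,\lceil\theta/\mu_1\rceil\}$. The set of *marks* is $\mathcal J=[n]\times\mathbb Z_b$, and worker $i$ owns $\{i\}\times\mathbb Z_b$. Let $a_k=\sqrt{\mu_k/b}$.

Draw independent uniformly random isometries $O_k:\mathbb R^{\{0\}\cup\mathcal J}\to\mathbb R^m$, and write $O=\mathrm{diag}(O_k)$. Define

$$\zeta_k=O_k^\top p_k,\qquad y_k=\zeta_{k,0},\qquad z_{k,j}=\zeta_{k,j}/a_k\quad(j\in\mathcal J).$$

Fix three smooth functions with bounded first and second derivatives:

- $\chi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,\frac1{16}]$ and $1$ on $[\frac18,\infty)$;
- $\phi:\mathbb R\to[-3,3]$ is nondecreasing, and $\phi(z)=z$ for $|z|\le2$;
- $\Xi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,0.01]$ and $0$ on $[0.02,\infty)$.

Let $\psi_{k,j}=1$ if $k$ starts an epoch, and let $\psi_{k,j}=\chi(z_{k-1,j})$ otherwise. Set $G_0=1$ and

$$M_k=a_k^2\sum_j\chi(z_{k,j}),\qquad Y_k=y_k+a_k^2\sum_j\chi(z_{k,j})\phi(z_{k,j}),$$

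$$Z_k=y_k+a_k^2\sum_j\psi_{k,j}\phi(z_{k,j}),\qquad G_k=\Psi(Y_k)\,\Xi(M_k).$$

Since $y_k\le Y_k\le y_k+3M_k$,

$$y_k\le0.19\quad\Longrightarrow\quad G_k=0.\tag{9}$$

The common part, the private parts and the local functions are

$$\Phi(\zeta)=-\sum_{k=1}^TG_{k-1}(2+Z_k),\qquad r_i(\zeta)=\frac A2\sum_{k}\sum_{j\text{ owned by }i}\Big(\zeta_{k,j}-\frac{a_k}{32}\Big)_+^2,$$

$$F_i(x)=h(x)+\Phi(\zeta)+n\,r_i(\zeta).$$

**Step 2: Assumptions 1.1 and 1.3.** Let $\pi_k$ be the vector with coordinates $(\zeta_{k,j}-a_k/32)_+$ for $j\in\mathcal J$ and coordinate $0$ equal to zero. Let $\nu_k=\#\{j:z_{k,j}>\frac1{16}\}$. Then

$$a_k\sqrt{\nu_k}\le32\|\pi_k\|\le32.\tag{10}$$

The sums in $M_k$ and $Y_k$ have at most $\nu_k$ terms with a nonzero value or gradient. The sum in $Z_k$ has at most $\nu_{k-1}$ such terms, unless $k$ starts an epoch. In that case it has $|\mathcal J|$ terms, and $a_k^2|\mathcal J|=\eta^2$.

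Within an epoch, $a_k^2=2a_{k-1}^2$. Thus each term, as a function of $\zeta$, has value $O(a_k^2)$, gradient $O(a_k)$ and Hessian $O(1)$. Different terms of a sum involve disjoint coordinates.

By (10), the functions $M_k,Y_k,Z_k,G_k$ therefore have universally bounded values, gradients and Hessians on the product of unit balls. Moreover, there is a constant $C_0\ge1$, independent of $\eta$ and $A$, such that:

- $\|\nabla_k\Phi\|\le C_0$ everywhere;
- if $\|\pi_k\|\le\eta$ for all $k$, then the part of each $\nabla_k\Phi$ on the coordinates $\mathcal J$ has norm at most $C_0\eta$.

For every $I\subseteq[n]$, the function $\sum_{i\in I}r_i$ is nonnegative, separable and $A$-smooth. Its gradient has norm at most $A$ in each block. Hence $\frac1n\sum_{i\in I}F_i$ is $O(1)$-smooth, and $F(0)-\inf F=O(T)$.

**Step 3: Large gradients.** Choose $\eta$ so that $1024\eta^2\le0.01$ and $C_0\eta\le\frac1{80}$. Put $A=400C_0^3/\eta^3$. We show that, for a universal $g_0>0$,

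$$y_T<\tfrac12\quad\Longrightarrow\quad\|\nabla F(x)\|\ge g_0.\tag{11}$$

Identify vectors in $\mathbb R^{\{0\}\cup\mathcal J}$ with their images under $O_k$, and write $u=O_ke_0$. Dropping the block index,

$$\nabla_kF=p/10+J(\nabla_k\Phi+A\pi),\qquad\langle p,\pi\rangle\ge\|\pi\|^2,\qquad\pi\perp u.$$

First suppose that $\|\pi_k\|\ge\eta$ for some $k$. Taking the inner product with $\pi/\|\pi\|$ gives

$$\|\nabla_kF\|\ge\Big(\frac1{10}+A\alpha^3\Big)\eta-C_0\alpha\ge\frac\eta{20}.$$

For the last inequality, either $C_0\alpha\le\eta/20$, or the choice of $A$ gives $C_0\alpha\le A\eta\alpha^3$.

Otherwise, $M_k\le0.01$ and $|Z_k|\le2$ for all $k$. Take the first $k$ with $y_k<\frac12$. Then $G_{k-1}=1$, and the term $G_k(2+Z_{k+1})$, if present, has a nonnegative derivative in $y_k$. Thus

$$\nabla_k\Phi=-\beta u+w,\qquad\beta\ge1,\qquad w\perp u,\qquad\|w\|\le\tfrac1{80}.$$

If $y_k\ge0$, then $\langle J\pi,p-u\rangle=\alpha\langle\pi,p\rangle(\alpha^2+y_k)\ge0$. Lemma C.1 gives $\langle\nabla_kF,p-u\rangle\ge\frac1{40}$, so $\|\nabla_kF\|\ge\frac1{80}$.

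If $y_k<0$, then $\langle J^{-1}\nabla_kF,u\rangle=y_k/(10\alpha^3)-\beta\le-1$, so $\|\nabla_kF\|\ge\alpha^3$. We also have $\|\nabla_kF\|\ge\frac1{10}\sqrt{1-\alpha^2}-(C_0+A)\alpha$. The larger of these two bounds has a positive minimum over $\alpha\in[0,1]$. This proves (11).

**Step 4: Oracles.** Put $\varpi_k=\min\{1,\lceil b\mu_k/\theta\rceil/b\}$, or $\varpi_k=1$ if $\theta=0$. For $\theta>0$, we have $\varpi_k\le2\mu_k/\theta$. We also have $\varpi_k\ge\mu_k/\theta$ whenever $\varpi_k<1$.

A sample $\xi$ is uniform on $\mathbb Z_b$. In block $k$, a query of worker $i$ *exposes* the marks $(i,\xi+1),\dots,(i,\xi+\varpi_kb)$. Within an epoch, these sets increase with $k$.

The oracle differentiates $h$ and $\Phi$ exactly. Before applying the chain rule to $\nabla r_i(\zeta)$, it modifies that vector as follows. Take the last epoch in which $\nabla r_i(\zeta)$ is nonzero, if there is one. In this epoch, multiply each coordinate with $z_{k,j}\le2$ by $1/\varpi_k$ if its mark is exposed, and by $0$ otherwise.

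The oracle is unbiased, and its variance is at most

$$n^2A^2\sum_{k\text{ in one epoch}:\ \varpi_k<1}\frac{4\mu_k}{\varpi_k}\le4n^2A^2H\theta=16A^2H^2S=O(c\sigma^2/\varepsilon).$$

**Step 5: Without a batch, too many marks survive.** Fix an execution and all samples. Consider a query $q$ of level $l<K$, and call epoch $l$ its *current* epoch. For $k$ in this epoch, let $U_k$ be the set of marks that no query in $\mathcal Q_q$ exposes in block $k$. These sets decrease with $k$. We claim that

$$a_k^2|U_k|\ge0.02\quad\text{for some $k$ in the current epoch}.\tag{12}$$

Let $B_i$ be the counts of $\mathcal Q_q$. Put $\tau_i=\theta/(4B_i)$, with $\tau_i=\infty$ if $B_i=0$. If $\mu_k\le\tau_i$, then $B_i\varpi_k\le\frac12$, so at least half of the marks of worker $i$ belong to $U_k$.

Suppose that (12) fails. Then $\mu_k\,\#\{i:\tau_i\ge\mu_k\}<0.04$ throughout the epoch. The last weight is at least $0.04$, so every $\tau_i$ is below it. In particular, all $B_i\ge1$. Each $\tau_i$ is either below $\mu_1$ or in an interval $[\mu_k,2\mu_k)$. Therefore

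$$\sum_i\tau_i\le n\mu_1+0.08H\le H.$$

This means that $S\sum_i1/B_i\le n^2$. Hence $\mathcal Q_q$ is an $S$-batch, which contradicts Lemma 4.2.

Let $k^*$ be the first block satisfying (12). Define a subspace $\mathcal K_q$ of the $\zeta$-space block by block:

- in earlier epochs, take the whole block;
- for $k\le k^*$ in the current epoch, take the span of $e_{k,0}+a_k\sum_{j\in\mathcal J}e_{k,j}$ and all $e_{k,j}$ with $j\in\mathcal J\setminus U_k$;
- for $k>k^*$, take $\{0\}$.

Obtain $\mathcal K_q^+$ by adding, for $k\le k^*$, the vectors $e_{k,j}$ of the marks that $q$ itself exposes. Then

$$q'\in\mathcal P_q\quad\Longrightarrow\quad\mathcal K_{q'}^+\subseteq\mathcal K_q.\tag{13}$$

This is clear if $q'$ has a smaller level. If the levels are equal, then $\mathcal Q_{q'}\cup\{q'\}\subseteq\mathcal Q_q$. Passing from $q'$ to $q$ therefore only shrinks the sets $U_k$, removes from them the marks exposed by $q'$, and does not decrease $k^*$.

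**Step 6: Answers do not separate surviving marks.** Let $\Pi$ be the orthogonal projector onto $\mathcal K_q$. Call $\zeta$ *typical* for $q$ if every coordinate of $\zeta-\Pi\zeta$ is smaller than $a_1/100$ in absolute value. This is an open condition. We claim that

$$\Phi(\zeta)=\Phi(\Pi\zeta)\quad\text{for typical }\zeta.\tag{14}$$

Each $y_k$ and $z_{k,j}$ differs by less than $0.01$ between the two points. Consider a block $k\le k^*$ of the current epoch.

- At $\Pi\zeta$, the number $y_k$ and all $z_{k,j}$ with $j\in U_k$ have a common value $\hat y_k\in[-1,1]$. Hence $\phi(z_{k,j})=z_{k,j}$ on $U_k$ at both points.
- The two points have the same $z_{k,j}$ for $j\notin U_k$.
- They also have the same value of $y_k+a_k^2\sum_{j\in U_k}z_{k,j}$.

It follows that $Z_k$ agrees at the two points, provided that the $\psi_{k,j}$ agree and equal $1$ on $U_k$. We now check each term $G_k(2+Z_{k+1})$.

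- Suppose that $k=0$ or $k$ lies in an earlier epoch. Then $G_k$ agrees. Block $k+1$ either lies in an earlier epoch or starts the current one, where $\psi=1$. So $Z_{k+1}$ agrees.
- Suppose that $k>k^*$, or that $k\le k^*$ is current and $\hat y_k<0.17$. Then $G_k=0$ at both points by (9).
- Suppose that $k\le k^*$ is current and $\hat y_k\ge0.17$. Then $\chi(z_{k,j})=1$ on $U_k$ at both points, so $M_k$, $Y_k$ and $G_k$ agree. If $k=k^*$, then $G_k=0$ by (12). If $k<k^*$, then $Z_{k+1}$ agrees because $U_{k+1}\subseteq U_k$.

This proves (14). At a typical point, the common part of the answer can therefore be computed from $x^q$ and $O\Pi$.

For the private part, note that $\nabla r_{i_q}$ vanishes at a typical point in all blocks after $k^*$. Let one bit record whether it is nonzero in the current epoch.

If it is zero there, the private answer is determined by the earlier epochs. Otherwise, the modification of Step 4 takes place in the current epoch. For $k\le k^*$, every $j\in U_k$ has $z_{k,j}<2$, so its coordinate is erased unless $q$ exposes it.

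In both cases, the whole answer is a function of $x^q$, this bit, and the restriction of $O$ to $\mathcal K_q^+$.

**Step 7: Union bound.** Fix a string of $N$ bits. Define a truncated run that answers every query of level less than $K$ by the function just described, using the prescribed bit. By (13), the point $x^q$ in this run depends on $O$ only through $O\Pi$.

Each coordinate of $\zeta-\Pi\zeta$ has the form $\langle O_ke,p_k\rangle$, where $e\perp\mathcal K_q$ is a fixed vector of norm at most $1$. If $e\ne0$, then given $O\Pi$ and the seed, $O_ke/\|e\|$ is uniform on the unit sphere of a subspace of dimension at least $m-nb-1$.

By concentration on the sphere, the probability that some query of some truncated run, in some execution, is not typical is at most

$$n^N2^{N^2}\cdot2^N\cdot2NT(nb+1)\exp\Big(-\frac{(m-nb-1)a_1^2}{2\cdot10^4}\Big).$$

Since $a_1^2=\eta^2/(nb)$, a polynomially large $m$ makes this at most $\delta$.

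On the complementary event, induction on $q$ shows that each true run equals the truncated run for its own bit string. Every query of level less than $K$ is then typical and has $k^*<T$. Hence $y_T<0.01$, and (11) applies. Rescaling completes the proof. ∎

## E Proofs of the Examples

**Example 5.3.** Let $\mathcal P_q$ consist of the queries whose answers could have reached worker $i_q$ when $q$ starts. Suppose that all queries of level at least $k-1$ start at time $t'$ or later. Let a query of level at least $k$ start on worker $j$ at time $t'+t$.

Only workers in $I=\{i:\max\{\tau_{i\to j},h_i\}\le t\}$ can contribute to its batch. Thus $I$ is a nonempty prefix of the order $\pi$, and $t\sum_{i\in I}1/h_i\ge c\sigma^2/\varepsilon$. It follows that $t\ge ct_j^*$. By induction, reaching level $K$ takes at least $cK\min_jt^*_j$ seconds. Now apply Theorem 5.1. ∎

**Example 6.3, upper bounds.** Recall that $s_t\le\frac12\log n$.

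Run Method 1 with accuracy $\varepsilon/4$. With probability at least $\frac34$, Line 1 has ended once $\Sigma(t)\ge\log(4n)$. By Markov's inequality, the output is $\varepsilon$-stationary with probability at least $\frac34$. Hence $\Sigma(T^*)=O(L\Delta/\varepsilon+\log n)$ under Assumption 1.3.

For $\sigma=0$, Malenia SGD is gradient descent. It needs $O(L\Delta/\varepsilon)$ rounds and can return the iterate with the smallest gradient. Split time into consecutive stretches, on each of which the $s_t$ sum to between $2\log n$ and $\frac52\log n$. Independently and with probability at least $1-1/n\ge\frac12$, every worker is up at some point in a stretch, and a round then ends in it. So $O(L\Delta/\varepsilon)$ stretches suffice with probability at least $\frac12$.

**Example 6.3, lower bounds.** Greedily split the first $t$ periods into groups on which the $s_\tau$ sum to at most $\frac12\log n$. There are at most $1+4\Sigma(t)/\log n$ groups.

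Let $W_i$ be the work of worker $i$ in one group. At most $1+\min_iW_i$ rounds end in that group. The $W_i$ are independent, and

$$\mathbb P(W_i=0)\ge n^{-1/2},\qquad\mathbb EW_1\le2n\sum_\tau(1-e^{-s_\tau})\le n\log n.$$

Therefore $\mathbb E\min_iW_i\le n\log n\,(1-n^{-1/2})^{n-1}=O(1)$. The expected number of rounds completed by time $t$ is thus $O(1+\Sigma(t)/\log n)$.

Take $K$ from Theorem 6.1 under Assumption 1.3, and from Theorem 5.1 otherwise. The condition $L\Delta/\varepsilon\ge C\log n$ makes $K$ larger than any prescribed constant. If $\Sigma(t)\le c'K\log n$ for a small universal $c'$, Markov's inequality gives $\mathbb P(t_K\le t)\le\frac14$.

By time $t$, there are at most $N=2n^2t+1$ completed queries, including the output. Apply Corollary 5.2(a) with $\delta=\frac18$. The success probability is at most $\frac38$ on average over the hard distribution, and hence on some fixed instance. This gives both lower bounds.

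Finally, the homogeneous instance of Theorem 5.1 satisfies Assumption 1.3 and forces gradient descent to take $\Omega(L\Delta/\varepsilon)$ steps. Malenia SGD waits for all workers at every step. By the same count of rounds, it needs $\Sigma(t)=\Omega(L\Delta\log n/\varepsilon)$ on this instance. ∎
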